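# On Random Walks and the Impossibility of Dimension Reduction in ℓ₁

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Euclidean space, $O(\log n)$ dimensions are enough to represent $n$ points with constant distortion. Brinkman and Charikar proved that this fails badly in $\ell_1$: some sets of $n$ points need $n^{\Omega(1/D^2)}$ dimensions for constant distortion $D$, and $n^{1/2-O(\varepsilon\log(1/\varepsilon))}$ dimensions for distortion $1+\varepsilon$, where $\varepsilon$ is a small constant. We give a short, self-contained proof of both bounds. From an embedding of the recursive diamond graph into $\ell_1^d$ we read off $d$ simple random walks. A one-line identity shows that the farthest of them ends, on average, far from the origin, and this can happen only if $d$ is large. The proof uses no linear programming, uniform convexity or information theory.

Categories and Subject Descriptors: G.2.2 [**Discrete Mathematics**]: Graph Theory; G.3 [**Probability and Statistics**]

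General Terms: Theory

Additional Key Words and Phrases: Diamond graph, dimension reduction, distortion, random walk

## 1. Introduction

Dimension reduction asks how few coordinates are needed to record the distances in a finite set of points, if some error is allowed. We write $\ell_1^d$ for $\mathbb R^d$ with the norm $\|x\|_1=\sum_j|x_j|$. A map $f$ from a metric space $(X,\Delta)$ into $\ell_1^d$ has *distortion* at most $D\ge 1$ if, after rescaling $f$,

$$\frac{\Delta(u,v)}{D}\le\|f(u)-f(v)\|_1\le\Delta(u,v)\qquad\text{for all }u,v\in X.$$

We always assume that this rescaling has been done. Logarithms are to base 2.

Johnson and Lindenstrauss [1984] showed that in $\ell_2$, any $n$ points fit into $O(\varepsilon^{-2}\log n)$ dimensions with distortion $1+\varepsilon$. Brinkman and Charikar [2005] showed that in $\ell_1$, even constant distortion may require a polynomial number of dimensions. The purpose of this article is to prove their theorem with as little machinery as possible.

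*Known Results on Dimension Reduction.* Charikar and Sahai [2002] ruled out dimension reduction in $\ell_1$ by linear maps. To handle arbitrary maps, Brinkman and Charikar used the diamond graphs of Newman and Rabinovich [2003]. They reduced the problem to a linear program and verified an explicit dual solution. Andoni et al. [2011] later raised the bound for distortion $1+\varepsilon$ to $n^{1-O(1/\log(1/\varepsilon))}$. For other norms, Naor and Ren [2026] show that logarithmic dimension does not suffice in $\ell_p$ for $2<p<\infty$, while a preprint of OpenAI [2026] obtains dimension $n^{o(1)}$ for fixed $1<p<\infty$ and $D>1$.

Two short proofs of the Brinkman–Charikar theorem are well known. Lee and Naor [2004] pass from $\ell_1^d$ to $\ell_p^d$ with $p=1+1/\log d$. They then invoke the uniform convexity inequality for $L_p$ with constant $p-1$ (see Ball et al. [1994]). This gives the bound $n^{\Omega(1/D^2)}$, but does not address the exponent near $1/2$ for small distortion. Regev [2013] obtains both bounds, and also that of Andoni et al. He converts each embedded edge into a probability distribution on $2d+1$ points, and applies the chain rule for mutual information, the data processing inequality and Fano's inequality.

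*Our Results.* We prove that an embedding of the $n$-vertex diamond graph into $\ell_1^d$ with distortion $D$ has $d\ge\frac12n^{1/(3D^2)}$. If $D=1+\varepsilon$ with $0<\varepsilon\le\frac12$, then also $d\ge\frac12n^{1/2-\varepsilon\log(1/\varepsilon)}$. For every $n\ge4$, the same bounds hold for an explicit set of $n$ points in $\ell_1$, with leading factor $\frac14$. Bounds of this strength are already known, and our contribution is the proof. It works directly with the given embedding, and its ingredients are Jensen's inequality and the identity

$$\langle z+s,\,p+q\rangle+\langle z-s,\,p-q\rangle=2\langle z,p\rangle+2\langle s,q\rangle. \tag{1}$$

Several ideas are borrowed. The point set, the comparison of edges with diagonals, and the pairing of opposite edges are from Brinkman and Charikar. Summing a four-point relation over all diamonds is the method of Newman and Rabinovich and of Lee and Naor. The closest earlier argument is Regev's, which also reveals a random edge one level at a time. Ours can be regarded as dual to his, with an exponential moment in place of entropy, and it reaches the same exponent. Testing one martingale against another in the dual space is a familiar device in Banach space theory [Pisier 1975]. What we have not seen elsewhere is the labeling of edges by sums of sign vectors, which lets (1) do the work of the convexity and entropy inequalities.

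*Organization.* Section 1.1 proves the one fact about random walks that we need, and Section 1.2 outlines the argument. Section 2 treats the diamond graph, and Section 3 a point set in $\ell_1$. Section 4 concludes. Two appendices, on which nothing else depends, recover the exact value of the Brinkman–Charikar dual solution and the bound of Andoni et al.

### 1.1. Random Walks as a Witness for Dimension

*Definition 1.1.* A *$k$-step walk* is a random variable distributed as the sum of $k$ independent, uniformly random signs $\pm1$.

One such walk usually ends near the origin, so it takes many of them to make the farthest end far away.

**Claim 1.** *Let $Z=(Z_1,\dots,Z_d)$, where each $Z_j$ is a $k$-step walk and the $Z_j$ may depend on each other in any way. If $\mathbb E\|Z\|_\infty\ge k/D$, then for every $\lambda\ge0$,*

$$2d\ \ge\ \left(\frac{e^{\lambda/D}}{\cosh\lambda}\right)^k. \tag{2}$$

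*Proof.* By Jensen's inequality,

$$e^{\lambda k/D}\le\mathbb E\,e^{\lambda\|Z\|_\infty}\le\sum_{j=1}^d\mathbb E\left(e^{\lambda Z_j}+e^{-\lambda Z_j}\right)=2d\,(\cosh\lambda)^k.\qquad\square$$

This is the textbook bound on an expected maximum (see Cesa-Bianchi and Lugosi [2006]). It is applied to adaptively chosen signs, as it will be here, in online learning [Rakhlin et al. 2010].

### 1.2. Proof Overview

The diamond graph is built in $k$ rounds, each of which replaces every edge by a quadrilateral. Given an embedding, we label the edges with integer vectors. In each quadrilateral, two sides add the sign vector of the new diagonal to the label of their parent, and the other two subtract it. Hence each coordinate of the label of a random edge is a $k$-step walk.

By (1), the inner products of the labels with the embedded edges accumulate the lengths of all the diagonals. The diagonals are long and the edges are short, so the labels must be large: their average $\ell_\infty$ norm is at least $k/D$. Claim 1 then bounds $d$.

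## 2. Diamond Graphs Need Many ℓ₁ Dimensions

The graph $G_0$ is a single edge. To obtain $G_{i+1}$ from $G_i$, take each edge $(u,v)$, create two new vertices $a$ and $b$, and replace the edge by its four *children* $(u,a)$, $(a,v)$, $(u,b)$ and $(b,v)$. The pair $(a,b)$ is the *diagonal* of $(u,v)$, and it has *level* $i$. Edges are directed only for bookkeeping, and distances are undirected shortest-path distances with unit edge lengths.

There are $4^i$ edges in $G_i$, and therefore $4^i$ diagonals of level $i$. Fix $k\ge1$ and put $N=4^k$. The graph $G_k$ is series-parallel and has $n=(2N+4)/3\le N$ vertices.

**Theorem 2.1.** *If $G_k$ embeds into $\ell_1^d$ with distortion at most $D$, then $d\ge\frac12n^{1/(3D^2)}$. If $D=1+\varepsilon$ with $0<\varepsilon\le\frac12$, then also $d\ge\frac12n^{1/2-\varepsilon\log(1/\varepsilon)}$.*

### 2.1. Proof

Each round doubles the distances between existing vertices, since it turns every edge into two parallel paths of length 2. A diagonal of level $i$ has length 2 in $G_{i+1}$, so it has length $2^{k-i}$ in $G_k$. The embedding $f$ therefore satisfies

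$$\begin{aligned}\|f(v)-f(u)\|_1&\le1&&\text{for every edge }(u,v)\text{ of }G_k,\\ \|f(a)-f(b)\|_1&\ge2^{k-i}/D&&\text{for every diagonal }(a,b)\text{ of level }i<k.\end{aligned}\tag{3}$$

We use nothing else about $f$.

**2.1.1. *Labeling the Edges.*** Give the edge of $G_0$ the label $0\in\mathbb Z^d$. Suppose that $(u,v)$ has label $z$ and diagonal $(a,b)$. Let $s\in\{-1,1\}^d$ be the vector of signs of $f(a)-f(b)$, with zero counted as positive. Give the children $(u,a)$ and $(b,v)$ the label $z+s$, and give $(a,v)$ and $(u,b)$ the label $z-s$ (see Figure 1).

```
              a
      z+s  ↗     ↘  z−s
        u           v
      z−s  ↘     ↗  z+s
              b
```

FIG. 1. The children of an edge $(u,v)$ with label $z$.

Let $Z$ be the label of a uniformly random edge of $G_k$.

**Claim 2.** *Each coordinate of $Z$ is a $k$-step walk.*

*Proof.* Choose the edge by starting from $G_0$ and moving $k$ times to a uniformly random child. Whatever the earlier choices were, a given coordinate of the label rises by 1 for two of the four children and falls by 1 for the other two. $\square$

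**2.1.2. *Long Diagonals Force Large Labels.*** Define the *value* of an edge $(u,v)$ with label $z$ to be $\langle z,f(v)-f(u)\rangle$. Let $\Phi_i$ be the total value of the edges of $G_i$.

**Claim 3.** $\mathbb E\|Z\|_\infty\ge k/D$.

*Proof.* In Figure 1, put $p=f(v)-f(u)$ and $q=f(a)-f(b)$. The increments of $f$ along the two children labeled $z+s$ add up to $p+q$. Along the other two they add up to $p-q$. By (1), the four children have total value

$$2\langle z,p\rangle+2\langle s,q\rangle=2\langle z,p\rangle+2\|q\|_1 .$$

Summing over the $4^i$ edges of $G_i$ and using (3) gives

$$\Phi_{i+1}\ge2\Phi_i+2\cdot4^i\cdot\frac{2^{k-i}}{D},\qquad\text{that is,}\qquad\frac{\Phi_{i+1}}{2^{i+1}}\ge\frac{\Phi_i}{2^i}+\frac{2^k}{D}.$$

Since $\Phi_0=0$, we get $\Phi_k\ge4^kk/D$. Thus the average value of an edge of $G_k$ is at least $k/D$. By (3), such an edge with label $z$ has value at most $\|z\|_\infty$. $\square$

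### 2.2. Choosing λ

Claims 1–3 show that (2) holds for every $\lambda\ge0$. First take $\lambda=1/D$. Since $\cosh\lambda\le e^{\lambda^2/2}$ and $e^{1/2}\ge4^{1/3}$,

$$2d\ge e^{k/(2D^2)}\ge N^{1/(3D^2)}. \tag{4}$$

For $D=1+\varepsilon$ with $0<\varepsilon\le\frac12$, choose $\lambda$ so that $e^{-2\lambda}=\varepsilon$. Then $\cosh\lambda=e^\lambda(1+\varepsilon)/2$. Since $1/D\ge1-\varepsilon$ and $1+\varepsilon\le e^\varepsilon\le\varepsilon^{-3\varepsilon/2}$,

$$2d\ge\left(\frac{2\varepsilon^{\varepsilon/2}}{1+\varepsilon}\right)^k\ge\left(2\varepsilon^{2\varepsilon}\right)^k=N^{1/2-\varepsilon\log(1/\varepsilon)}. \tag{5}$$

Finally, $N\ge n$, and a bound with a negative exponent is trivial. This proves Theorem 2.1. $\square$

For $D>1$, the best choice in (2) is $\tanh\lambda=1/D$. It gives

$$d\ge\tfrac12\,2^{k\left(1-H\left(\frac12+\frac1{2D}\right)\right)},$$

where $H(x)=-x\log x-(1-x)\log(1-x)$. This is the full tradeoff stated by Brinkman and Charikar, with $\frac12$ in place of their factor $\Omega(1/D^2)$.

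## 3. Some Subsets of ℓ₁ Need Many Dimensions

Only the lengths of edges and diagonals entered the proof. These lengths can be realized exactly in a Hamming cube.

**Theorem 3.1.** *For every $n\ge4$ there is a set of $n$ points in $\ell_1$, using at most $\sqrt n$ coordinates, such that every embedding of it into $\ell_1^d$ with distortion at most $D$ has $d\ge\frac14n^{1/(3D^2)}$. If $D=1+\varepsilon$ with $0<\varepsilon\le\frac12$, then also $d\ge\frac14n^{1/2-\varepsilon\log(1/\varepsilon)}$.*

*Proof.* Choose $k$ so that $N=4^k$ satisfies $N\le n<4N$. Identify subsets of $\{1,\dots,2^k\}$ with their indicator vectors in $\ell_1^{2^k}$. We assign a set $S_u$ to each vertex $u$ so that every edge $(u,v)$ of $G_i$ satisfies

$$S_u\subset S_v\qquad\text{and}\qquad|S_v\setminus S_u|=2^{k-i}.$$

The ends of $G_0$ receive the empty set and the full set. For an edge $(u,v)$ of $G_i$ with $i<k$ and diagonal $(a,b)$, split $S_v\setminus S_u$ into equal halves $A$ and $B$, and put $S_a=S_u\cup A$ and $S_b=S_u\cup B$. All four children then have the required property.

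Edges of $G_k$ now have length 1, and a diagonal of level $i$ has length $|A\cup B|=2^{k-i}$. We have used at most $N$ points. Add arbitrary points of $\ell_1^{2^k}$ to reach exactly $n$.

If $g$ embeds this set with distortion at most $D$, then $f(u)=g(S_u)$ satisfies (3), so (4) and (5) apply. The theorem follows because $N^c\ge n^c/2$ for $0\le c\le\frac12$. $\square$

For fixed $D$ or $\varepsilon$ and large $n$, the factor $\frac14$ is absorbed into the exponent. This gives the bounds $n^{\Omega(1/D^2)}$ and $n^{1/2-O(\varepsilon\log(1/\varepsilon))}$ in their usual form.

## 4. Conclusions

We have reduced the Brinkman–Charikar theorem to a familiar fact: the farthest of $d$ walks of $k$ steps ends at expected distance $O(\sqrt{k\log 2d})$ from the origin. An embedding with distortion $D$ forces this distance up to $k/D$, which accounts for the $1/D^2$ in the exponent.

We have not improved the known tradeoff between dimension and distortion. In particular, we do not know whether every set of $n$ points in $\ell_1$ embeds into $\ell_1^d$ with $d=O(n^{0.99})$ and distortion bounded by an absolute constant. It may be worth trying the labeling on other recursive graphs, as we do for cycles in Appendix B.

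## Appendix

### A. Recovering the Dual Solution from the Labels

The labels explain the dual solution that Brinkman and Charikar extrapolated from computer experiments. Label the edge $(u,v)$ of $G_0$ by the sign vector of $f(v)-f(u)$ instead of by 0. Its ends are at distance $2^k$, so $\Phi_0\ge2^k/D$, and the proof of Claim 3 gives $\mathbb E\|Z\|_\infty\ge(k+1)/D$. Each $|Z_j|$ is now distributed as $|1+W|$, where $W$ is a $k$-step walk.

Put $t=k/D-1$ and write $x_+=\max(x,0)$. Taking expectations in $\|Z\|_\infty\le t+\sum_j(|Z_j|-t)_+$ gives

$$d\ \ge\ \frac{1+1/D}{\mathbb E\,(|1+W|-t)_+}. \tag{6}$$

Now compare Table IV of Brinkman and Charikar [2005], where $k/2$ and $k/(2D)$ are treated as integers. For $x\in\{0,1\}^k$ and $w=2\|x\|_1-k$, its entries satisfy

$$\beta_x^*-\alpha_x^*=D(1+w)\qquad\text{and}\qquad p_x^*=D\,(|1+w|-t)_+ .$$

Their objective value $(1+D)2^k/\sum_xp_x^*$ is therefore exactly the right side of (6).

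### B. Obtaining a Near-Linear Bound from Longer Cycles

The same argument proves the bound of Andoni et al. [2011], on their point set.

**Theorem B.1.** *Let $0<\varepsilon\le\frac1{16}$, $m=\lfloor\varepsilon^{-1/2}\rfloor$ and $k\ge1$. There is a set of $n=(2m)^k$ points in $\ell_1$ such that every embedding of it into $\ell_1^d$ with distortion at most $1+\varepsilon$ has $d\ge\frac12(m/4)^k=\frac12n^{1-3/\log(2m)}$.*

*Proof.* Points are subsets of $\{1,\dots,m^k\}$, and we start with one edge from the empty set to the full set. In each of $k$ rounds, take each edge $(u,v)$ and split $v\setminus u$ into equal blocks $I_1,\dots,I_m$. For $0\le r\le m$, put

$$a_r=u\cup I_1\cup\dots\cup I_r,\qquad b_r=u\cup I_{r+1}\cup\dots\cup I_m.$$

The children of $(u,v)$ are $(a_{t-1},a_t)$ and $(b_t,b_{t-1})$ for $1\le t\le m$. This produces at most $2+(2m-2)\frac{n-1}{2m-1}\le n$ points, which we pad to $n$.

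Given an embedding $f$, let $q_r=f(a_r)-f(b_r)$, and let $s_r$ be its sign vector. The first edge has label 0. If $(u,v)$ has label $z$, give its two children with index $t$ the label $z+y_t$, where

$$y_t=\sum_{r=t}^{m-1}s_r-\sum_{r=1}^{t-1}s_r .$$

Since $q_m=-q_0=f(v)-f(u)$, the children have total value

$$\sum_{t=1}^m\langle z+y_t,\,q_t-q_{t-1}\rangle=2\langle z,f(v)-f(u)\rangle+2\sum_{r=1}^{m-1}\|q_r\|_1 .$$

After $i$ rounds there are $(2m)^i$ edges, each with $\|q_r\|_1\ge(1-\varepsilon)m^{k-i}$. So $\Phi_i/2^i$ grows by at least $(1-\varepsilon)(m-1)m^k$ in each round. As in Claim 3, it follows that $\mathbb E\|Z\|_\infty\ge(1-\varepsilon)(m-1)k$.

Fix a coordinate $j$ and a sign $\sigma$. The number $\sigma(y_t)_j$ is a sum of $m-1$ signs. It equals $m-1$ for at most one $t$, and is at most $m-3$ otherwise. If $e^{2\lambda}=m$, the average of $e^{\lambda\sigma(y_t)_j}$ over $t$ is therefore at most $\frac2me^{\lambda(m-1)}$. This holds in each round whatever the earlier choices were, so the computation in Claim 1 gives

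$$e^{\lambda(1-\varepsilon)(m-1)k}\le2d\left(\tfrac2m\right)^ke^{\lambda(m-1)k}.$$

Since $\varepsilon\le1/m^2$, we have $e^{\lambda\varepsilon(m-1)}\le m^{1/m}\le2$. Hence $2d\ge(m/4)^k$. $\square$
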